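# A Note on the Local Limit Theorem for the Spline Estimator of a Probability Density Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

The derivative of the cubic spline interpolating the empirical distribution function at the knots $k/N$ estimates the density. At a knot its values lie on a lattice whose span is exponentially small in $N$. We find necessary and sufficient conditions for the local limit theorem on this lattice, in the uniform form and in variation. The density is positive and continuously differentiable on $[0,1]$, both $N$ and $n/N$ tend to infinity, and the knot is at least three steps from the ends. For the uniform density and a knot with denominator $q$, convergence in variation holds if and only if $4\kappa n/N-\log(qN)\to+\infty$, where $\kappa=1.4904\ldots$ is explicit. The uniform form needs twice as many observations. If $q\ge\log^4N$ and $n/N$ is a small enough multiple of $\log N$, the exact value of the estimator at one knot yields a consistent estimator of the density at every point of $[0,1]$.

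**Keywords:** Spline Estimator, Local Limit Theorem, Total Variation, Lucas Sequence

## 1. Introduction

Estimation of a probability density function (pdf) by differentiating a spline goes back to Boneva, Kendall and Stefanov [1]. Wahba [2], Lii and Rosenblatt [3] and Lii [4] studied its mean square error and limit distributions. Muminov and Soatov [5] approximated the normalized estimator by a Gaussian process, uniformly on $[0,1]$, with error of order $\max(\log n/\sqrt{nh},\sqrt{h\log n})$, where $h=1/N$. A similar approximation for projection estimators is given in [6].

These results do not describe the probabilities of individual values. For the histogram they are given by the de Moivre–Laplace theorem whenever $nh\to\infty$. The spline is built from the same counts, but its weights decrease like the powers of $\sqrt3-2$, so distant cells enter the distant digits of its value. We ask whether these digits are random enough for a local limit theorem, and what they reveal when they are not. The answer depends on the denominator of the knot and on the pdf far from the knot. We know of no earlier result of this kind for a spline estimator. General criteria for lattice sums are discussed in [7,8]; applying them here would require the arithmetic information obtained below.

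The closest work concerns random walks on finite groups. Hough [9] located the cutoff for the walk generated by the powers of 2 modulo a prime, and Hough, Jerison and Levine [10] did so for sandpiles on a torus. A general criterion for cutoff is given in [11]. From [9,10] we take the coding of frequencies by integer vectors, their division into clusters, and the second moment test. The role of the Pisot number $2+\sqrt3$ goes back to Erdős [12]. The new feature here is a congruence which ties distant clusters together and makes the threshold depend on the denominator. We also allow a non-constant pdf and obtain exact conditions, not only the leading order of the threshold. Our results concern a single knot and do not replace the uniform approximation of [5].

Section 2 contains the theorems and four lemmas. The proofs are in Section 3.

## 2. Results

Let $X_1,\dots,X_n$ be independent with pdf $f$ and empirical distribution function $F_n$. Put $h=1/N$ and $x_k=kh$. As in [5], $S_n$ is the cubic spline with $S_n(x_k)=F_n(x_k)$, $0\le k\le N$, whose derivatives at $0$ and $1$ equal the slopes of the first and last chords. We assume throughout that

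1) $f\ge C_0>0$ on $[0,1]$;

2) $f$ is continuously differentiable on $[0,1]$.

Limits are taken along any sequence of triples $(n,N,i)$ with $N\to\infty$, $\lambda=nh\to\infty$ and $3\le i\le N-3$. The letters $c,C$ denote positive constants that do not depend on the triple.

Let $\nu_j$ be the number of observations in the cell $(x_{j-1},x_j]$, and let $\lambda_j=\mathbf E\nu_j$. Then $\lambda_j\asymp\lambda$ and $|\lambda_j-\lambda_k|\le C\lambda|j-k|/N$. Put
$$\sigma=\sqrt3-2,\qquad U_k=\frac{\sigma^k-\sigma^{-k}}{2\sqrt3},\qquad u_k=|U_k|,\qquad g=\gcd(i,N),\qquad q=N/g .$$
The $U_k$ are the integers $0,1,-4,15,\dots$, and $q$ is the denominator of $x_i$ in lowest terms.

We study $T=nhS_n'(x_i)$, with mean $\mu$ and variance $s^2$. By Lemma 1 below, it is a sum of $n$ independent, identically distributed variables with values in $d\mathbb Z$ and maximal span
$$d=u_g/u_N\asymp(2-\sqrt3)^{N(1-1/q)} .$$
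For $z\in d\mathbb Z$ set
$$P(z)=\mathbf P(T=z),\qquad Q(z)=\frac d{s\sqrt{2\pi}}e^{-(z-\mu)^2/2s^2},$$
$$\Delta^*=\frac sd\sup_z|P(z)-Q(z)|,\qquad \Delta=\frac12\sum_z|P(z)-Q(z)| .$$

Write $k\sim l$ if $l\equiv k$ or $l\equiv1-k \pmod{2g}$. These are the cells which coincide when $[0,1]$ is folded at the multiples of $1/q$. Define
$$\kappa=\sum_{j\in\mathbb Z}\Big(1-\cos\frac{\pi\sigma^{|j|}}{\sqrt3}\Big)=1.4904\ldots,\qquad \rho_k=e^{-\kappa\lambda_k},\tag{1}$$
$$V_\beta=\sum_{k<l,\ k\sim l}(\rho_k\rho_l)^\beta,\qquad\beta=1,2.\tag{2}$$

**Theorem 1.** *Under conditions 1) and 2):*

a) $\Delta^*\to0$ *if and only if* $V_1\to0$;

b) $\Delta\to0$ *if and only if* $V_2\to0$;

c) $\Delta\to1$ *if and only if* $V_2\to\infty$.

By b), $V_2\to0$ is exactly the condition under which $T$ can be coupled with a normal variable $T'$ of the same mean and variance so that $\mathbf P(|T-T'|\le d/2)\to1$. Both forms of the local theorem hold if $nh/\log N\to\infty$.

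**Corollary.** *For the uniform pdf on $[0,1]$, $\Delta\to0$ if and only if $4\kappa nh-\log(qN)\to+\infty$, and $\Delta^*\to0$ if and only if $2\kappa nh-\log(qN)\to+\infty$.*

*For general $f$, suppose that $q\to\infty$ or that $q$ is fixed. In the first case put $f_*=\min_{[0,1]}f$. In the second put*
$$f_*=\tfrac12\inf\{f(y)+f(y'):\ y,y'\in[0,1],\ y\ne y',\ y\equiv\pm y'\ (\mathrm{mod}\ 2/q)\}.$$
*Let $4\kappa f_*nh/\log(qN)\to\Lambda$. Then $\Delta\to1$ if $\Lambda<1$, and $\Delta\to0$ if $\Lambda>1$. Also $\Delta^*\not\to0$ if $\Lambda<2$, and $\Delta^*\to0$ if $\Lambda>2$.*

For example, for the uniform pdf the threshold in variation is $nh\sim0.1677\ldots\log N$ at the knot $1/2$. It is twice as large at a knot with $\gcd(i,N)=1$.

Below the threshold the estimator is not local.

**Theorem 2.** *Let $q\ge\log^4N$ and $\log(qN)/(4\kappa nh)\to\theta\in(0,\infty]$.*

a) *There are estimators $\hat f_n(y)$, depending on the sample only through the exact value of $S_n'(x_i)$, such that $\hat f_n(y)\to\min(f(y),\theta)$ in probability for every $y\in[0,1]$ and every $f$ satisfying 1), 2).*

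b) *Let $x_i\to x$. If two pdfs satisfy 1), 2), exceed $\theta$ on $[0,1]$ and coincide near $x$, then the distance in variation between the corresponding laws of $S_n'(x_i)$ tends to zero.*

We now introduce the notation for the lemmas. Put
$$\mathrm e(y)=e^{2\pi\sqrt{-1}\,y},\qquad\psi(y)=1-\cos2\pi y,\qquad\gamma_j=\frac{\sigma^{|j|}}{2\sqrt3},\qquad w_j=U_j+U_{j-1}.$$
Then $\kappa=\sum\psi(\gamma_j)$, and convolution with $\gamma$ inverts convolution with $(1,4,1)$. Also $w_{1-j}=-w_j$ and $w_j+w_{j+1}=-2U_j$. Congruences without a stated modulus are modulo 1.

Let $D=D_N$ be the $N\times N$ tridiagonal matrix with diagonal $(3,4,\dots,4,3)$ and off-diagonal entries 1, with the convention $D_1=(2)$. The inverse $D^{-1}$ has norm at most $1/2$ on $\ell^1$ and on $\ell^\infty$. Let $R$ multiply the first and last coordinates by $2/3$, and let $\delta_k$ be the unit vectors.

**Lemma 1.** *We have $T=\sum E_j\nu_j$, where $E=RG$ and $DG=3(\delta_i+\delta_{i+1})$. With $a=-U_{N-i}/U_N$ and $a'=-U_i/U_N$,*
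$$G_j=3aw_j\ \ (j\le i),\qquad G_j=3a'w_{N+1-j}\ \ (j>i).\tag{3}$$
*Moreover $|E_j|\le C|\sigma|^{|j-i|}$ and $s^2\asymp\lambda$. The $E_j$ lie in $d\mathbb Z$, and their differences generate this group.*

For each cell $k$ define its *class* $\bar k\in\{1,\dots,g\}$ and its sign $\epsilon_k$ by requiring either $k\equiv\bar k\pmod{2g}$ and $\epsilon_k=1$, or $k\equiv1-\bar k\pmod{2g}$ and $\epsilon_k=-1$. The $q$ consecutive blocks of $g$ cells are called *sheets*. Each sheet meets each class once. Put $(\mathcal Fv)_j=\sum_{\bar k=j}\epsilon_kv_k$.

The *charge* of $v\in\mathbb Z^N$ is $\sum v_kw_{k-i}$ modulo $6u_g$, and $v$ is *neutral* if its charge is zero. Let $\mathbb T=\mathbb R/d^{-1}\mathbb Z$, and let $|t|$ be the distance from $t$ to $0$ in $\mathbb T$.

**Lemma 2.** a) *A vector $v\in\mathbb Z^N$ is neutral if and only if some $t\in\mathbb T$ satisfies $ta\equiv(D^{-1}v)_1/3$ and $ta'\equiv(D^{-1}v)_N/3$. This $t=t_v$ is unique and additive in $v$. It satisfies $t_vG\equiv D^{-1}v$ and $t_vE\equiv RD^{-1}v$.*

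b) *If $v\ne0$ is neutral, $v_1=0$ and $\max|v_k|\le2$, then $|t_v|\ge1/3$.*

c) *We have $\mathcal FG=0$, and for every real vector $v$*
$$\sum_k\epsilon_kv_kw_{\bar k}=2U_g(\mathcal FD^{-1}v)_g .\tag{4}$$
*An integer vector with $\mathcal Fv=0$ has charge $0$ or $\pm2u_g$.*

Put $\ell=\lceil10\log N\rceil$, and let $|v|$ be the number of nonzero coordinates of $v$. Call $v\in\{0,\pm1\}^N$ *sparse* if $|v|\le\log N$ and the points of its support are farther than $4\ell$ from each other and from $1,i,N$. Let $\mathcal S_0$ be the set of sparse neutral vectors if $\lambda\le\log^2N$, and let $\mathcal S_0=\{0\}$ otherwise.

Put $M(v)=\mathbf E\,\mathrm e(\nu\cdot RD^{-1}v)$. For a function $F$ on $d\mathbb Z$ put $\hat F(t)=\sum_zF(z)\mathrm e(tz)$. For given $\beta$, write $\Phi\approx\Phi'$ if $s\int_{\mathbb T}|\Phi-\Phi'|^\beta\,\mathrm dt\to0$.

**Lemma 3.** *Let $\beta\in\{1,2\}$ and $V_\beta=O(1)$. Then*
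$$\sum_{v\in\mathcal S_0\setminus\{0\}}|M(v)|^\beta\le e^{CV_\beta}-1,\tag{5}$$
$$\hat P(t)\approx\sum_{v\in\mathcal S_0}M(v)\hat Q(t-t_v).\tag{6}$$

For a pair $k<l$ with $k\sim l$ put $v_{kl}=\epsilon_k\delta_k-\epsilon_l\delta_l$, so that $\mathcal Fv_{kl}=0$. The pair is *admissible* if $v_{kl}$ is sparse. Its charge is that of $v_{kl}$.

**Lemma 4.** *Let $\lambda\le\log^2N$, let $\mathcal P$ be a family of admissible pairs of equal charge, and let $|c_{kl}|=(1+o(1))\rho_k\rho_l$ uniformly on $\mathcal P$. Put*
$$H=\sum_{\mathcal P}c_{kl}\,\mathrm e(\nu\cdot RD^{-1}v_{kl}),\qquad W=\sum_{\mathcal P}(\rho_k\rho_l)^2,\qquad r'=\max_k\sum_{l:\{k,l\}\in\mathcal P}\rho_l^2 .$$
*Then $|H|=\mathcal H(T)$ for a function $\mathcal H$ determined by $\mathcal P$ and the $c_{kl}$. With $\Theta=1+\ell^2e^{-c\lambda}$,*
$$\sum_zQ(z)\mathcal H(z)^2\le CW,\qquad\mathbf E|H|^2\le(1+o(1))W^2+C\Theta^2(1+r')W.\tag{7}$$

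## 3. Proofs of the Main Results

**Proof of Lemma 1.** The numbers $T_k=nhS_n'(x_k)$ satisfy the spline equations
$$T_{k-1}+4T_k+T_{k+1}=3(\nu_k+\nu_{k+1})\quad(0<k<N),\qquad T_0=\nu_1,\quad T_N=\nu_N .$$
Put $a_k=aU_k$ for $k\le i$ and $a_k=a'U_{N-k}$ for $k\ge i$. Since $U_{N-i}U_{i+1}-U_{N-i-1}U_i=U_N$, the sum $a_{k-1}+4a_k+a_{k+1}$ is 1 for $k=i$ and 0 for the other $0<k<N$. Multiplying the equations by $a_k$ and adding gives
$$T=3\sum_j(a_{j-1}+a_j)\nu_j-a\nu_1-a'\nu_N .$$
This yields the formulas for $G$ and $E$ and the bound on $E_j$. Since $(DG)_i=3$, one of $|E_{i-1}|,|E_i|,|E_{i+1}|$ is at least $1/2$, and so $s^2\asymp\lambda$.

Finally, $(E_1,E_2,E_3)=(2,-9,33)a$, and the differences of these numbers generate $a\mathbb Z$. The other end gives $a'\mathbb Z$. By Lucas's identity $\gcd(u_j,u_k)=u_{\gcd(j,k)}$, we have $a\mathbb Z+a'\mathbb Z=d\mathbb Z$. ∎

**Proof of Lemma 2.** a) Let $\xi=D^{-1}v$. From $D(w_1,\dots,w_N)^\top=2U_N\delta_N$ and symmetry,
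$$\xi_N=\frac{\sum v_kw_k}{2U_N},\qquad\xi_1=\frac{\sum v_kw_{N+1-k}}{2U_N}.$$
The map $t\mapsto(ta,ta')$ is an isomorphism of $\mathbb T$ onto the group of $(y,y')\in(\mathbb R/\mathbb Z)^2$ with $(U_iy-U_{N-i}y')/u_g\in\mathbb Z$. We have
$$U_iw_{N+1-k}-U_{N-i}w_k=-U_Nw_{k-i},$$
because both sides satisfy the same recurrence in $i$ and agree at $i=0$ and $i=N$. Hence $(\xi_1/3,\xi_N/3)$ lies in that group exactly when $v$ is neutral. Since $D\xi$ is integral, $\xi_j\equiv\xi_1w_j$ and $\xi_{N+1-j}\equiv\xi_Nw_j$. The remaining congruences now follow from (3).

b) Suppose $t_v$ has a representative $\tau$ with $|\tau|<1/3$. Then $D^{-1}v=\tau G+y$ with $y\in\mathbb Z^N$, so $v=3\tau(\delta_i+\delta_{i+1})+Dy$. This forces $\tau=0$ and $y\ne0$. Let $k$ be the first index maximizing $|y_k|$. Then $|(Dy)_k|\ge2$ if $k=1$, and $|(Dy)_k|\ge3$ otherwise. Both cases are excluded.

c) The matrix $D$ is convolution with $(1,4,1)$ on sequences that are odd about both ends. Hence $\mathcal FD_N=D_g\mathcal F$. Since $\mathcal F(\delta_i+\delta_{i+1})=0$, we get $\mathcal FG=0$. Formula (4) follows from $D_g(w_1,\dots,w_g)^\top=2U_g\delta_g$.

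If $g\mid m$, then $w_m+w_{m+1}\equiv0\pmod{2u_g}$, and the recurrence gives $w_{m+j}\equiv-w_{m+1-j}\pmod{2u_g}$. Thus $\epsilon_kw_{k-i}$ modulo $2u_g$ is constant on each class. This proves the last assertion. ∎

**Some elementary estimates.** Let $\lambda\le\log^2N$. Since $(1+z/n)^n=e^z(1+O(|z|^2/n))$ for $|z|\le\sqrt n$, we have, uniformly in $\|y\|_1\le C\log N$,
$$\mathbf E\,\mathrm e(\nu\cdot y)=(1+o(1))\exp\sum_j\lambda_j(\mathrm e(y_j)-1).\tag{8}$$
For sparse $v$ we have $D^{-1}v=\gamma*v+O(N^{-10})$. Put $B_k=\exp\sum_j\lambda_j(\mathrm e(\gamma_{j-k})-1)$. Then (8) gives, uniformly in sparse $v$,
$$M(v)=(1+o(1))\prod_{v_k=1}B_k\prod_{v_k=-1}\overline{B_k},\qquad|M(v)|=(1+o(1))\prod_k\rho_k^{|v_k|}.\tag{9}$$
For $v\in\mathcal S_0$ and $|\tau|\le1$ it also gives $\hat P(t_v+\tau)=(1+o(1))M(v)\hat P(\tau)$.

The next estimates hold for all $\lambda$. For fixed $A$, the central limit theorem gives $\hat P(\tau)=\hat Q(\tau)+o(1)$ uniformly in $|\tau|\le A/s$. Poisson summation gives $\hat Q(0)\to1$ and $|\hat Q(t)|\le Ce^{-c\lambda|t|^2}$. Consequently $\sum_v|\hat Q(t-t_v)|\le C$ for any points $t_v$ that are $1/3$ apart. For such points and $A\ge0$, Cauchy's inequality yields
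$$s\int_{\mathbb T}\Big(\sum_v|c_v\hat Q(t-t_v)|\,1_{\{|t-t_v|>A/s\}}\Big)^\beta\mathrm dt\le Ce^{-cA^2}\sum_v|c_v|^\beta.\tag{10}$$
Fourier inversion and Parseval's identity give, for $A\ge1$,
$$\frac sd\sup|F|\le s\int_{\mathbb T}|\hat F|,\qquad\sum_{|z-\mu|\le As}|F(z)|\le C\Big(As\int_{\mathbb T}|\hat F|^2\Big)^{1/2}.\tag{11}$$

**Proof of Lemma 3.** Call a set of frequencies *negligible* if its contribution to $s\int|\hat P|^\beta$ tends to zero.

*Step 1: coding of frequencies.* Put $p_j=\lambda_j/n$ and $p=\sum p_j\ge C_0$. Write $\Sigma=\sum p_j\mathrm e(tE_j)=|\Sigma|\mathrm e(\vartheta)$. Then
$$|\hat P(t)|\le e^{-n(p-|\Sigma|)},\qquad n(p-|\Sigma|)=\sum_j\lambda_j\psi(tE_j-\vartheta).$$
The frequencies for which this sum exceeds $N_1=2N+\log\lambda$ are negligible, because $1/d\le(2+\sqrt3)^N$. We discard them.

For all but six indices, $E_{j-1}+4E_j+E_{j+1}=0$. Since $\psi(y)\asymp\operatorname{dist}(y,\mathbb Z)^2$, it follows that $N\operatorname{dist}(6\vartheta,\mathbb Z)^2\le CN_1/\lambda$. If $b\in\frac16\mathbb Z/\mathbb Z$ is nearest to $\vartheta$, we therefore have
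$$\mathcal E:=\sum_j\lambda_j\psi(tE_j-b)\le CN_1 .$$

Choose $\xi_j,\eta_j\in[-\frac12,\frac12)$ with $\xi_j\equiv tG_j-b$ and $\eta_j\equiv tE_j-b$. They coincide for $1<j<N$. Define $\tau$ and $v$ by
$$3\tau=(D\xi)_i,\qquad\xi=\tau G+D^{-1}v .$$
Then $|\tau|\le1$, $v_i=0$ and $|v_k|\le6$. The coordinates $v_k$ are integers, except that $v_1,v_N\in\frac13\mathbb Z$. Call the points of the support of $v$ *defects*, and put $m=|v|$. By (3), the pair $(b,v)$ determines $t-\tau$ up to three possibilities.

Call $t$ *twisted* if $\eta\ne R\xi$, and let $\iota$ be the indicator of this event. We have $3\eta_1-2\xi_1\equiv-b$, and likewise at $N$. If $t$ is not twisted, then $b=0$, $v$ is integral, $ta\equiv\xi_1-\eta_1=\xi_1/3$, and $ta'\equiv\xi_N/3$. Lemma 2a) then shows that $v$ is neutral and $t=t_v+\tau$.

The identity $G_1=-18E_1+14E_2+5E_3$ has coefficients with sum 1. Hence $|\xi_1|\le C(|\eta_1|+|\eta_2|+|\eta_3|)$, and likewise at $N$. We obtain three lower bounds for contributions to $\mathcal E$:

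- the cells within distance 2 of any defect contribute at least $c\lambda$;
- the cells $i-1,i,i+1$ contribute at least $c\lambda\tau^2$;
- if $t$ is twisted, the first three or the last three cells contribute at least $c\lambda$.

Thus
$$\mathcal E\ge c\lambda(m+\tau^2+\iota),\tag{12}$$
and in particular $m=o(N)$.

Now $\|\eta\|_1\le C(m+|\tau|+\iota)$. The real part of $\Sigma\mathrm e(-b)$ is $p-\mathcal E/n\ge p/2$, and its imaginary part is $O((m+|\tau|+\iota)/N)$. Together with (12) this gives
$$|\hat P(t)|\le\exp\{-\mathcal E+C\mathcal E(m+1)/N\}\le e^{-\mathcal E/2}.\tag{13}$$

If $\lambda>\log^2N$, the frequencies with $m+\iota>0$ contribute at most $C\{(1+Ce^{-c\lambda})^N-1\}\to0$. For the others $t=\tau$ and $|\hat P(t)|\le e^{-c\lambda\tau^2}$. The central limit theorem then proves (6), and (5) is trivial.

From now on $\lambda\le\log^2N$. Since $V_\beta\ge\frac N2e^{-C\lambda}$, we also have $\lambda\ge c\log N$.

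*Step 2: weights of clusters.* Join defects at distance at most $4\ell$, and call the components *clusters*. A cluster is *special* if it comes within $4\ell$ of $1$, $i$ or $N$. Any other cluster is *simple* if it consists of one defect with value $\pm1$, and *compound* otherwise.

Extend $\xi$ by zero and invert convolution with $(1,4,1)$. For $j$ farther than $\ell+1$ from $1,i,N$ we get
$$\xi_j=\sum_{|k-j|\le\ell}v_k\gamma_{j-k}+O(N^{-10}).\tag{14}$$
So the cells within $\ell$ of a simple cluster $\{k\}$ contribute at least $\kappa\lambda_k-1$ to $\mathcal E$.

We claim that $\sum\psi(\xi_j)>3/2$ over the cells within distance 1 of a compound cluster. If the cluster consists of two adjacent defects with values $\pm1$, then (14) gives $|\xi_j|\ge(1+\sigma)/(2\sqrt3)-o(1)$ at both. Each of them then has $\psi(\xi_j)>0.759$.

Otherwise the cluster has a defect with $|v_k|\ge2$, or two defects at distance at least 2. Put $z_j=4|\xi_j|\le2$. The equations $D\xi=v$ at these defects give $\sum n_jz_j\ge8$ with $0\le n_j\le4$ and $\sum n_j^2\le38$. By concavity, $\psi(\xi_j)\ge\min(z_j,z_j^2)$. Also $\min(z,z^2)\ge yz-y^2/4$ for $0\le z\le2$ and $0\le y\le8/7$. Taking $y=2n_j/7$, we obtain
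$$\sum\psi(\xi_j)\ge\frac{16}7-\frac{38}{49}=\frac{74}{49}>\frac32,$$
which proves the claim.

Since $3/2>\kappa$, a compound cluster $K$ contributes at least $\kappa\lambda_k+c\lambda|K|$ to $\mathcal E$ for each $k\in K$. For bounded $|K|$ this follows from the claim, and for large $|K|$ from the bound $c\lambda|K|$ of Step 1.

The $\ell$-neighbourhoods of non-special clusters are disjoint. They avoid the cells used for $\tau$, for $\iota$ and for special clusters. Since $\mathcal E\le CN$, (13) gives
$$|\hat P(t)|^\beta\le Ce^{-c\lambda\tau^2}\alpha^\iota\prod_K\mathrm{wt}(K).\tag{15}$$
Here $\alpha=N^{-c_1}$ with $0<c_1<1/2$, and $r_k=C_1\rho_k^\beta\le\alpha$ with $C_1$ large. The *weight* $\mathrm{wt}(K)$ is $r_k$ for a simple cluster $\{k\}$, $\alpha^{|K|}\min_{k\in K}r_k$ for a compound cluster, and $\alpha^{|K|}$ for a special one.

After integration in $\tau$, each pair $(b,v)$ contributes at most a constant times the product of its weights.

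*Step 3: simple clusters.* Put $V=C_1^2V_\beta$. We show that for every integer $y$
$$\sum\Big\{\prod_kr_k^{|v_k|}:\ v\in\{0,\pm1\}^N,\ \sum_k\epsilon_kv_kw_{\bar k}\equiv y\ (\mathrm{mod}\ 2u_g)\Big\}\le e^{4V}.\tag{16}$$
The argument adapts the proof of Rudin's inequality for lacunary series [13].

The left side is a Fourier coefficient of the positive function
$$x\mapsto\prod_k\big(1+2r_k\cos(\pi xw_{\bar k}/u_g)\big)$$
on $\mathbb Z/2u_g\mathbb Z$. It is therefore at most the mean of this function.

For each class $j$, the function $\prod_{\bar k=j}(1+2r_kz)$ is convex on $[-1,1]$, so it lies below its chord $A_j+A_j'z$. Here $A_j$ is the sum of the even elementary symmetric functions of the numbers $2r_k$ with $\bar k=j$. Hence $\prod A_j\le e^{4V}$.

We have $|w_{j+1}|\ge3|w_j|$ for $j\ge1$, and $\sum_{j=1}^g|w_j|=u_g$. So no nontrivial combination of $w_1,\dots,w_g$ with coefficients $0,\pm1$ vanishes modulo $2u_g$. The mean of the product of the chords is thus $\prod A_j$, and (16) follows.

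For neutral $v$, Lemma 2 shows that $\mathcal FD^{-1}v$ is integral. Thus (4), (9) and (16) with $y=0$ prove (5).

For a general frequency, $\mathcal FD^{-1}v=\mathcal F\xi\equiv-b\,\mathcal F(1,\dots,1)$, and all coordinates of $\mathcal F(1,\dots,1)$ are equal. We shall use two consequences:

(i) the coordinates of $\mathcal F\xi$ are congruent to each other;

(ii) the residue of $\sum\epsilon_kv_kw_{\bar k}$ modulo $2u_g$ is determined by $b$.

*Step 4: the other clusters.* We single out a *bad part* of $v$, containing all special and compound clusters. We then show that the possible nonempty bad parts have total weight $o(1)$.

Let $r=\max_j\sum_{\bar k=j}r_k$. If $q<\log^2N$, then $r\le\alpha\log^2N$. If $q\ge\log^2N$, cells at distance at most $2g$ have comparable $r_k$. In that case each class contributes at least $cr^2$ to $V$, so $r\le Cg^{-1/2}$. Note also that at most $(C\ell)^m$ clusters with $m$ defects contain a given cell, counting the values of $v$.

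Suppose first that $g\le N^{c_1}$. The bad part consists of the special and compound clusters. Here $\sum r_k\le gr\le CN^{c_1/2}$. All such clusters together have weight at most $C\ell\alpha(\ell+\sum r_k)=o(1)$. Their nonempty collections therefore have total weight at most $e^{o(1)}-1$.

Now let $g>N^{c_1}$, so that $r\le N^{-c}$. Join defects $k,l$ if $|\bar k-\bar l|\le4\ell$, and call the components *groups*. Each group is a union of clusters. A group is *outer* if the class of one of its defects is within $4\ell$ of $1$ or $g$, and *inner* otherwise. Special clusters lie in outer groups. The bad part consists of the outer groups and of the inner groups that contain a compound cluster.

An inner group cannot consist of a single cluster $K$. Indeed, some cell $k$ within distance 1 of $\min K$ has $|\xi_k|\ge1/6$. Put $k'=\min K-2\ell$. By (14), $\xi_l=O(N^{-10})$ for every $l\ne k$ in the classes of $k$ and $k'$. So two coordinates of $\mathcal F\xi$ differ by $\pm\xi_k+o(1)$, contrary to (i).

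Distinct clusters of an inner group in the same sheet are not directly joined. Hence every cluster of an inner group is joined to a cluster in another sheet.

To count the groups with $m$ defects, choose in each cluster a defect of least class as its *root*. A group is specified by its least class $j$, its *shape*, and its roots. The shape lists the differences between the classes of the roots and $j$, together with the pattern of each cluster around its root.

There are at most $(C\ell)^{2m}$ shapes. The ordered classes of all defects give at most $(4\ell+1)^m$ choices, marking the roots and choosing the cluster sizes give at most $4^m$, and the patterns give at most $(C\ell)^m$.

Fix $j$ and the shape. The sum of $\mathrm{wt}(K)$ over the possible roots of $K$ is at most $r\alpha^{|K|-1}$ for non-special $K$, and at most $C\ell|K|\alpha^{|K|}$ for special $K$. Both are at most $\alpha_1^{|K|}$, where $\alpha_1=N^{-c}\ge\alpha$. An outer group has at most $C\ell m$ choices of $j$. So the outer groups have total weight at most
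$$\sum_{m\ge1}C\ell m(C\ell)^{2m}\alpha_1^m=o(1).$$

In a bad inner group, choose a compound cluster $K$ and a cluster $K'$ in another sheet, with roots $k$ and $k'$. Their joint weight is at most $r_kr_{k'}\alpha^{|K|+|K'|-1}$. Let $l\sim k$ lie in the sheet of $k'$. Then $|l-k'|\le4\ell m$, so $r_{k'}\le e^mr_l$. For a fixed shape, $(k,l)$ determines $j$ and $k'$. Hence the sum of $r_kr_{k'}$ over $j,k,k'$ is at most $2e^mV$. These groups have total weight at most
$$2V\sum_{m\ge2}m^2e^m(C\ell)^{2m}\alpha_1^{m-1}=o(1).$$
As before, nonempty collections of bad groups have total weight $o(1)$.

*Step 5: conclusion.* Given $b$ and the bad part, (ii) prescribes the residue of the remaining simple clusters. By (16), they have total weight at most $e^{4V}$. Hence frequencies with a nonempty bad part are negligible. So are twisted frequencies, because of the factor $\alpha$ in (15). Among the rest, those with $m>\log N$ have total weight at most $2^{-\log N}e^{16V}$, by (16) applied to the numbers $2r_k$.

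All remaining frequencies have the form $t_v+\tau$ with $v\in\mathcal S_0$. By (15) and (16), the complement of the arcs $|t-t_v|\le A/s$ contributes at most $Ce^{-cA^2}+o(1)$. On these arcs,
$$\hat P(t)=M(v)\big(\hat Q(t-t_v)+o(1)\big)$$
uniformly. The points $t_v$ are $1/3$ apart by Lemma 2b). Applying (5) and (10), and then letting $A\to\infty$, we obtain (6). ∎

**Proof of Lemma 4.** Fix $v^0$ among the vectors $v_{kl}$. The differences $v_{kl}-v^0$ are neutral, so
$$|H|=\Big|\sum c_{kl}\,\mathrm e(t_{v_{kl}-v^0}T)\Big| .$$
These frequencies are $1/3$ apart by Lemma 2b). The bound $\sum_v|\hat Q(t-t_v)|\le C$ gives the first inequality in (7).

Next, $\mathbf E|H|^2\le\sum|c_{kl}c_{k'l'}M(v_{kl}-v_{k'l'})|$. Call a cell of one pair *near* a cell of the other if their distance is at most $2\ell$. Each cell is near at most one other. By (8), $|M|$ factorizes, up to $1+o(1)$, over lone cells and near couples.

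A lone cell $k$ gives the factor $\rho_k$. A near couple gives at most 1 if its cells coincide. Otherwise it gives at most $e^{-c\lambda}$, since the supremum norm of $\gamma*(\delta_k\pm\delta_{k'})$ lies between $1/6$ and $0.6$. Near cells have $\rho_{k'}=(1+o(1))\rho_k$.

The terms with no near couple, one near couple and two near couples therefore contribute at most $(1+o(1))W^2$, $C\Theta r'W$ and $C\Theta^2W$, respectively. ∎

**Proof of Theorem 1.** We pass to subsequences freely.

*Sufficiency in a) and b).* If $V_\beta\to0$, then (5), (6) and (10) give $\hat P\approx\hat Q$. Apply (11). In case b), bound the tails $|z-\mu|>As$ by Chebyshev's inequality.

*Necessity in c).* If $V_2$ is bounded, the same estimates give $\sum P(z)^2\le Cd/s$. The set of $z$ with $|z-\mu|\le2s$ and $P(z)\le4Cd/s$ then has $P$-measure at least $1/2$. On this set $Q\ge cP$, so $\Delta\le1-c$.

*A family of pairs.* Suppose $V_\beta\ge c$. Then $\lambda\le C\log N$. The number $r^*=\max_j\sum_{\bar k=j}\rho_k^\beta$ satisfies $r^{*2}\le r^*+2V_\beta$, so $r^*\le1+\sqrt{2V_\beta}$.

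An inadmissible pair either has a cell within $4\ell$ of $1$, $i$ or $N$, or has its two cells within $4\ell$ of each other. In the second case its class is within $4\ell$ of $1$ or $g$. Such pairs contribute at most $C\ell^2e^{-c\lambda}r^*$ to $V_\beta$. This is $o(V_\beta)$, because
$$\ell^2e^{-c\lambda}\to0\ \text{ if }\lambda\ge\sqrt{\log N},\qquad V_\beta\ge\sqrt N\ \text{ otherwise}.\tag{17}$$
By Lemma 2c), some family $\mathcal P$ of admissible pairs of equal charge carries at least a quarter of $V_\beta$.

*Sufficiency in c).* Let $V_2\to\infty$. Apply Lemma 4 to this family with $c_{kl}=\overline{M(v_{kl})}$. Then $W\ge V_2/4$ and $\mathbf EH=(1+o(1))W$. By (7) and (17), the variance of $H$ is $o(W^2)$. So the set $\{\mathcal H>W/2\}$ has $P$-measure tending to 1, while its $Q$-measure is at most $C/W$. Hence $\Delta\to1$.

*The intermediate range.* Suppose that $V_\beta$ has a finite positive limit. Then $\lambda\asymp\log N$. For two pairs of $\mathcal P$ whose cells are more than $4\ell$ apart, $v_{kl}-v_{k'l'}\in\mathcal S_0$. The excluded couples of pairs have total weight at most $C\ell e^{-c\lambda}r^*V_\beta=o(1)$, and each difference occurs boundedly often. By (9),
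$$\sum_{v\in\mathcal S_0,\ |v|=4}|M(v)|^\beta\ge c.\tag{18}$$

Let $\mathcal S$ be the set of neutral $v\in\{0,\pm1\}^N$ with $v_1=0$. For $\omega=(\omega_k)$ with $|\omega_k|=1$, put $\omega^v=\prod\omega_k^{v_k}$ and
$$\Psi_\omega(z)=\sum_{v\in\mathcal S}2^{-|v|}\omega^v\mathrm e(-t_vz).$$
Write $z\in d\mathbb Z$ as $E\cdot y$ with $y\in\mathbb Z^N$. Then $\mathrm e(-t_vz)=\zeta(z)^v$, where $\zeta_k(z)=\mathrm e(-y\cdot RD^{-1}\delta_k)$. Thus $\Psi_\omega$ is an average of Riesz products:
$$\Psi_\omega(z)=\frac1{6u_g}\sum_{x=1}^{6u_g}\prod_{k=2}^N\Big(1+\operatorname{Re}\Big[\omega_k\zeta_k(z)\,\mathrm e\Big(\frac{xw_{k-i}}{6u_g}\Big)\Big]\Big)\ge0 .$$

Let $L$ be the Fejér density on $\mathbb R$ whose Fourier transform $\hat L$ is supported on $[-\frac16,\frac16]$. Put $L_\omega(z)=d\cdot L(z)\Psi_\omega(z)$. Poisson summation gives
$$\hat L_\omega(t)=\sum_{v\in\mathcal S}2^{-|v|}\omega^v\hat L(t-t_v).$$
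By Lemma 2b), $L_\omega$ is a probability distribution on $d\mathbb Z$, and $\hat L_\omega(t)=2^{-|v|}\omega^v+o(1)$ for $|t-t_v|\le A/s$. Now (5), (6) and (10) give, uniformly in $\omega$,
$$(\hat P-\hat Q)\hat L_\omega\approx\sum_{v\in\mathcal S_0\setminus\{0\}}2^{-|v|}\omega^vM(v)\hat Q(t-t_v).\tag{19}$$
The right side is the transform of $Q(z)\Pi(\omega\zeta(z))$, where
$$\Pi(\omega)=\sum_{v\in\mathcal S_0\setminus\{0\}}2^{-|v|}M(v)\omega^v .$$
Convolution with $L_\omega$ increases neither the supremum norm nor the $\ell^1$ norm of $P-Q$.

Let $\beta=1$ and suppose $\Delta^*\to0$. Apply (11) and (19) at the lattice point nearest to $\mu$. We get $\sup_\omega|\Pi(\omega)|\to0$. But for $\omega_k=\overline{B_k}/|B_k|$, relations (9) and (18) give $\operatorname{Re}\Pi(\omega)\ge c$, a contradiction.

Let $\beta=2$ and suppose $\Delta\to0$. Then $\sum_{|z-\mu|\le s}Q(z)|\Pi(\omega\zeta(z))|\to0$ uniformly in $\omega$. Averaging over independent uniform $\omega_k$ gives $\|\Pi\|_1\to0$. By (5), $\|\Pi\|_2$ is bounded, so $\|\Pi\|_{4/3}\to0$.

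Let $\Pi_4$ be the part of $\Pi$ with $|v|=4$. Bonami's inequality [14] states that the $L^4$ norm of a multilinear polynomial of degree 4 in independent random signs is at most 9 times its $L^2$ norm. Apply it after multiplying each $\omega_k$ by a random sign, and use that each set of four cells supports at most 16 vectors $v$. This gives $\|\Pi_4\|_4\le C\|\Pi_4\|_2$. Therefore
$$\|\Pi_4\|_2^2\le\|\Pi\|_{4/3}\|\Pi_4\|_4=o(\|\Pi_4\|_2),$$
which contradicts (18). Together with c), this proves b).

*Completion of a).* It remains to exclude that $\Delta^*\to0$ while $V_1\to\infty$. In that case $\Delta\to0$ by Chebyshev's inequality, so $V_2\to0$ by b).

Keep $N$ and $i$ fixed and increase the sample size. Each added observation changes $V_1$ by a factor $1+O(1/N)$, and at size $2n$ it equals the original $V_2$. So there is $n'\in[n,2n]$ for which $V_1\to1$.

Indicating sample sizes by subscripts, we have uniformly
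$$P_{n'}=P_n*P_{n'-n}=Q_n*P_{n'-n}+o(d/s)=Q_{n'}+o(d/s).$$
The last equality follows from (11) by the central limit theorem and dominated convergence. Thus $\Delta^*\to0$ for $n'$, which was excluded above. ∎

**Proof of the Corollary.** The sum (2) has $N(q-1)/2$ terms. For the uniform pdf each equals $e^{-2\beta\kappa\lambda}$. In general, every pair has $\lambda_k+\lambda_l\ge(2f_*-o(1))\lambda$. For each $\varepsilon>0$, a positive proportion of the pairs has $\lambda_k+\lambda_l\le(2f_*+\varepsilon)\lambda$. Theorem 1 now applies. ∎

**Proof of Theorem 2.** a) Here $\lambda\le C\log N$. Consider the admissible pairs with $l\equiv k\pmod{2g}$ and with $x_k,x_l$ within $\log^{-2}N$ of $y$. Since $q\ge\log^4N$, their number is of order $qN/\log^4N$. Let $\mathcal P$ be a largest subfamily of equal charge. It contains at least a third of them and does not depend on $f$. Put
$$Y=\frac1{|\mathcal P|}\sum_{\mathcal P}\mathrm e(\nu\cdot RD^{-1}v_{kl}),\qquad\hat f_n(y)=\min\Big(\theta,\ -\frac{\log|Y|}{2\kappa\lambda}\Big).$$
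By Lemma 4, $|Y|$ is a function of $S_n'(x_i)$ that does not depend on $f$.

For the cells involved, $\lambda_k=\lambda f(y)+o(1)$ and $\epsilon_k=\epsilon_l$. With $\rho=e^{-\kappa\lambda f(y)}$, (9) gives $\mathbf EY=(1+o(1))\rho^2$. Put $\varrho=(qN)^{-1/2}$. Using $r'\le Cq\rho^2$ and $q\le N$ in (7), we obtain
$$\mathbf E|Y|^2\le(1+o(1))\rho^4+N^{o(1)}\varrho(\varrho+\rho^2),\qquad\rho^2=\varrho^{f(y)/\theta+o(1)} .$$
If $f(y)<\theta$, the variance of $Y$ is $o(\rho^4)$, so $|Y|/\rho^2\to1$ in probability. If $f(y)\ge\theta$, then $\mathbf E|Y|^2\le\varrho^{2-o(1)}$, so $\hat f_n(y)\to\theta$ in probability. This proves a).

b) For both pdfs, $V_2\le qN\exp(-4\kappa\lambda\min_{[0,1]}f)\to0$. So both laws of $T$ are within $o(1)$ in variation of their normal approximations $Q$. By the bound on $E_j$ in Lemma 1, the two means differ by $o(1)$, and so do the two variances. The two approximations are therefore also within $o(1)$ in variation. ∎
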